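# Structural Sparsity with Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-norm penalties are meant to make $k$ tasks share a few features, yet on $m$ examples their minimizers can use on the order of $mk$ features, as many as separate training may need. We show that a slight random rescaling of the features removes this failure on every data set. After a rescaling of relative size $\sigma$, the exact minimizer of an $\ell_1/\ell_2$-regularized convex loss uses $O(m/\sigma)$ features in expectation, whatever the number of tasks and the number $n$ of candidate features. For $\ell_1/\ell_\infty$ the bound is $O(m\sigma^{-2}\log n)$ with high probability, simultaneously for all losses, labels and regularization levels. We also determine how many features are needed to reproduce a model's training predictions exactly while its $\ell_1/\ell_p$ norm grows by a factor of at most $1+\varepsilon$. For $k\le m$ the answer is $\Theta(m\min\{k,\,p/\varepsilon,\,1/\varepsilon^2\})$ when $2\le p\le\infty$, and $\Theta_p(m\min\{k,\,k^{2/p-1}\varepsilon^{-2/p}\})$ when $1\le p<2$. Thus an $\ell_1/\ell_p$ penalty guarantees near-optimal models of size linear in $m$, for any number of tasks, exactly when $p\ge2$.

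**Keywords:** Boosting, group sparsity, multitask learning, smoothed analysis, pruning, representer theorems.

## 1. Introduction and problem setting

When features are expensive to compute, the cost of a multiclass or multitask predictor is governed by the number of features that at least one of its outputs uses. To reduce this number, Duchi and Singer (2009) built $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ penalties into boosting. Their algorithms induce features, prune them, and stop once no candidate scores above the penalty. The models in their experiments are compact, but their analysis does not bound the size of the final model. In this paper we ask how many features a mixed-norm penalty selects, and how many it needs, with no assumption on the data.

We first fix notation. There are $m$ examples, $n$ features and $k$ tasks or classes. Column $h_j$ of $X\in\mathbb R^{m\times n}$ lists the values of feature $j$ on the examples. A model is a matrix $W\in\mathbb R^{n\times k}$ with rows $w_j$. Its predictions are $XW=\sum_jh_jw_j^\top$, the features it uses are $S(W)=\{j:w_j\ne0\}$, and its mixed norm is $R(W)=\sum_j\|w_j\|_p$. We write $q$ for the conjugate exponent of $p$. The objective is

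$$Q(W)=L(XW)+\sum_{j=1}^n\lambda_j\|w_j\|_p ,\tag{1}$$

where $\lambda_j>0$ and $L:\mathbb R^{m\times k}\to[0,\infty)$ is convex and differentiable. This covers the multitask and multiclass logistic losses. Ordinarily all $\lambda_j$ equal a common value $\lambda$. With $\Theta=-\nabla L(XW)$, the matrix $W$ minimizes $Q$ if and only if

$$\|\Theta^\top h_j\|_q\le\lambda_j\quad\text{and}\quad w_j\cdot\Theta^\top h_j=\lambda_j\|w_j\|_p\qquad\text{for all }j.\tag{2}$$

We call $\|\Theta^\top h_j\|_q$ the *score* of feature $j$. The first condition in Eq. (2) is the booster's stopping criterion.

A dimension count shows that some minimizer uses at most $mk$ features, which is also the bound for training the tasks separately. For $k\le m$ this count is tight up to a constant for every $p$ (Sec. 5). In the worst case, therefore, the penalty produces no sharing at all.

Our first result is that this worst case is unstable. Draw independent standard exponential variables $\omega_j$ and set

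$$\lambda_j=\lambda e^{-\sigma\omega_j},\qquad 0<\sigma\le1 .\tag{3}$$

Equivalently, multiply feature $j$ by $e^{\sigma\omega_j}$ before training and leave the learning algorithm unchanged. We prove that the exact minimizer then uses $O(pm/\sigma)$ features in expectation for $2\le p<\infty$. For $p=\infty$ it uses $O(m\sigma^{-2}\log n)$ features with high probability. Neither bound involves the number of tasks, the regularization level, the norm of the solution or the conditioning of $X$.

Our second result identifies the best size that any method can guarantee. For $0<\varepsilon\le1/2$, let $N_p(m,k,\varepsilon)$ be the least $N$ such that, for all $n$, $X$ and $W$, some $W'$ satisfies

$$XW'=XW,\qquad R(W')\le(1+\varepsilon)R(W),\qquad|S(W')|\le N.\tag{4}$$

Since the predictions are unchanged, such a $W'$ is nearly as good as $W$ for every loss at once. Define

$$\kappa_p(k,\varepsilon)=\begin{cases}\min\{k,\ p/\varepsilon,\ 1/\varepsilon^2\}&2\le p\le\infty,\\[2pt] \min\{k,\ k^{2/p-1}\varepsilon^{-2/p}\}&1\le p<2.\end{cases}$$

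We prove that $N_p(m,k,\varepsilon)=\Theta(m\,\kappa_p(k,\varepsilon))$ whenever $k\le m$, and that the upper bound holds for all $k$. The constants are absolute for $p\ge2$ and depend only on $p$ otherwise. In upper bounds, $m$ may be replaced by the rank of $X$. Throughout, $C$ and $c$ denote positive absolute constants, and $C_p$ and $c_p$ depend only on $p$.

After reviewing related work, we analyze the perturbed objective for finite $p$ in Sec. 2 and for $p=\infty$ in Sec. 3. Sec. 4 gives pruning procedures that attain Eq. (4), and Sec. 5 shows that they are optimal. Sec. 6 draws consequences for boosting and for neural networks. Two auxiliary lemmas are proved in the appendices.

**Related work:** The closest bounds on exact minimizers that hold for all data are representer theorems. For $p=2$, Shenouda et al. (2024) obtain $\min\{mk,m^2\}$ features. Jacot et al. (2022) obtain $m(m+1)$ neurons per layer for networks with weight decay, and give an example that needs $m^2/4$. Smaller supports are known under eigenvalue conditions and a sparse generating model (Lounici et al., 2009). Greedy methods give approximate solutions whose size grows with the squared norm of a comparator (Shalev-Shwartz et al., 2011).

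Random penalty weights appear in the randomized Lasso of Meinshausen and Bühlmann (2010), where the goal is consistent variable selection. Li and Singer (2018) perturb the design in order to bound the length of the Lasso path. We know of no earlier theorem in which perturbed penalties bound the support of the exact minimizer for every design.

Problem (4) is related to sparsifying the $\ell_q$ norm on an $m$-dimensional subspace (Bourgain et al., 1989; Johnson and Schechtman, 1994). The optimal order in $m$ is now known for $q=2$ (Batson et al., 2012), $q=1$ (Reis and Rothvoss, 2026), $1<q<2$ (Dai and Kosov, 2026) and $q>2$ (Pellegrino and Teixeira, 2026). By duality, these theorems imply the existence parts of two of our upper bounds: $O(m/\varepsilon^2)$ for $p\ge2$, and $O(m^{q/2})$ at fixed $\varepsilon$ for $1<p<2$. The construction of Reis and Rothvoss takes exponential time, whereas our procedure for $p=\infty$ solves $O(\log n)$ linear programs. The bound $O(m/\varepsilon)$ for $p=2$ also follows from rounding theorems for A-optimal design (Nikolov et al., 2019). To our knowledge the remaining regimes and the matching lower bounds are new. Lower bounds for sparsifiers do not transfer directly, because in Eq. (4) the surviving rows may be refitted and only $k$ outputs must be preserved.

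Our proofs borrow several familiar ideas. Leave-one-out counting is used in the sampling lemma of Gärtner and Welzl (2001), and memoryless perturbations are used by Kalai and Vempala (2005). The median of stable projections is due to Indyk (2006). We analyze votes as in the margin theory of Schapire et al. (1998) and Koltchinskii and Panchenko (2002), with features in the role of examples. Greedy removal of columns comes from matrix subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013).

## 2. Perturbed $\ell_1/\ell_p$ regularization

The argument of this section has two steps. We show that, for any penalties, only a few features can deserve selection by a wide margin. We then observe that under Eq. (3) a selected feature has a wide margin with constant probability.

Fix $j$. Let $W'$ minimize $Q$ among the matrices whose $j$th row is zero, and let $\Theta'=-\nabla L(XW')$. The *leave-one-out score* of feature $j$ is $t_j=\|\Theta'^\top h_j\|_q$. The pair $(W',\Theta')$ satisfies Eq. (2) at every $i\neq j$, so for every $W$,

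$$Q(W)-Q(W')=\big[L(XW)-L(XW')+\langle\Theta',XW-XW'\rangle\big]+\sum_i\big(\lambda_i\|w_i\|_p-w_i\cdot\Theta'^\top h_i\big).$$

The bracket and the summands with $i\ne j$ are nonnegative. If $W$ is another restricted minimizer, the bracket vanishes, and hence $-\nabla L(XW)=\Theta'$. Thus $t_j$ is well defined and does not depend on $\lambda_j$.

If $\lambda_j>t_j$, the identity shows that no minimizer of $Q$ uses feature $j$. If $\lambda_j<t_j$, every minimizer uses it, since otherwise $\Theta'$ would satisfy Eq. (2) at $j$.

We also need leverage scores. Given a set $S$ of features and weights $\gamma_i>0$, let $P$ be the orthogonal projector of $\mathbb R^S$ onto the row space of the matrix with columns $\sqrt{\gamma_i}\,h_i$. The *leverage* of $j$ is $\tau_j=P_{jj}$, and $\sum_j\tau_j\le m$. If $\tau_j<1$, there are coefficients $a_i$ with

$$h_j=\sum_{i\in S\setminus\{j\}}a_ih_i,\qquad\sum_{i\in S\setminus\{j\}}\frac{a_i^2}{\gamma_i}=\frac{\tau_j}{\gamma_j(1-\tau_j)}.\tag{5}$$

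Indeed, $b=(I-P)e_j/(1-\tau_j)$ satisfies $\sum_ib_i\sqrt{\gamma_i}h_i=0$, $b_j=1$ and $\sum_{i\ne j}b_i^2=\tau_j/(1-\tau_j)$. Take $a_i=-b_i\sqrt{\gamma_i/\gamma_j}$.

Finally, call $L$ *$\beta$-smooth* if its gradient is $\beta$-Lipschitz with respect to the norm $(\sum_{i}\|z_i\|_p^2)^{1/2}$, where $z_1,\dots,z_m$ are the rows of the argument. Put $H=\max_j\|h_j\|_2$.

**Lemma 1 (Few features have a wide margin)** *For any positive penalties and any $\sigma>0$, the number of features with $t_j\ge(1+\sigma)\lambda_j$ is at most*

*(i) $m\,(1+2(p-1)/\sigma)$, if $2\le p<\infty$;*

*(ii) $m^{q/2}\,(1+q(2/\sigma)^{q-1})$, if $1<p<2$;*

*(iii) $\beta H^2L(0)/(\sigma\min_i\lambda_i^2)$, if $1\le p\le\infty$ and $L$ is $\beta$-smooth.*

**Proof** Fix a minimizer $W$ with its matrix $\Theta$, and write $S=S(W)$ and $c_i=\|w_i\|_p$. Let $j$ satisfy $t_j\ge(1+\sigma)\lambda_j$, so that $j\in S$. Take $W',\Theta'$ as above and put $\Delta_i=(\Theta'-\Theta)^\top h_i$. Then $\|\Delta_j\|_q\ge\sigma\lambda_j$.

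Monotonicity of the gradient gives

$$0\le\Gamma:=\langle\Theta-\Theta',XW'-XW\rangle=\sum_i\Delta_i\cdot w_i-\sum_i\Delta_i\cdot w_i'.$$

By Eq. (2), $\Delta_i\cdot w'_i\ge0$ for all $i$, and $\Delta_i\cdot w_i\le0$ for $i\ne j$. Therefore

$$\Gamma+\sum_{i\in S\setminus\{j\}}(-\Delta_i\cdot w_i)\le c_j\|\Delta_j\|_q,\tag{6}$$

and every term on the left is nonnegative.

(i) The function $\frac12\|\cdot\|_q^2$ is $\frac1{p-1}$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). For $i\in S\setminus\{j\}$ its gradient at $\Theta^\top h_i$ is $\lambda_iw_i/c_i$, and $\|\Theta'^\top h_i\|_q\le\lambda_i=\|\Theta^\top h_i\|_q$. With $\gamma_i=c_i/\lambda_i$ we obtain

$$-\Delta_i\cdot w_i\ge\frac{\gamma_i\|\Delta_i\|_q^2}{2(p-1)}.$$

Let $\tau$ be the leverages for these weights on $S$. They do not depend on $j$. If $\tau_j<1$, then Eq. (5) gives $\Delta_j=\sum_{i\neq j} a_i\Delta_i$. The Cauchy–Schwarz inequality and Eq. (6) yield

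$$\|\Delta_j\|_q^2\le\frac{\tau_j}{\gamma_j(1-\tau_j)}\sum_{i\ne j}\gamma_i\|\Delta_i\|_q^2\le\frac{2(p-1)\lambda_j\tau_j}{1-\tau_j}\|\Delta_j\|_q .$$

Hence $\tau_j\ge\sigma/(\sigma+2(p-1))$, which also holds when $\tau_j=1$. The leverages sum to at most $m$, so (i) follows.

(ii) Now $q>2$. For $i\in S\setminus\{j\}$, Clarkson's inequality bounds the norm of the midpoint of $\Theta^\top h_i$ and $\Theta'^\top h_i$ by

$$\big(\lambda_i^q-\|\Delta_i/2\|_q^q\big)^{1/q}\le\lambda_i-\frac{\|\Delta_i/2\|_q^q}{q\lambda_i^{q-1}}.$$

Pairing the midpoint with $w_i$ gives $-\Delta_i\cdot w_i\ge\gamma_i\|\Delta_i\|_q^q/(q2^{q-1})$, where now $\gamma_i=c_i/\lambda_i^{q-1}$.

Let $\tau_j$ be the least number such that $\gamma_j|u\cdot h_j|^q\le\tau_j\sum_{i\in S}\gamma_i|u\cdot h_i|^q$ for all $u\in\mathbb R^m$. Lewis's change of density gives $\sum_j\tau_j\le m^{q/2}$ (see Bourgain et al., 1989, Lemma 7.1). Apply the definition to each column of $\Theta'-\Theta$, sum over the columns, and use Eq. (6):

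$$(1-\tau_j)\gamma_j\|\Delta_j\|_q^q\le\tau_j\,q2^{q-1}c_j\|\Delta_j\|_q .$$

Thus $(1-\tau_j)\sigma^{q-1}\le q2^{q-1}\tau_j$, and (ii) follows as before.

(iii) For a convex $\beta$-smooth function, $\beta\Gamma$ is at least the squared dual norm of $\Theta'-\Theta$. That dual norm is at least $\|\Delta_j\|_q/H$ by Cauchy–Schwarz. So Eq. (6) gives $\sigma\lambda_j\le\|\Delta_j\|_q\le\beta H^2c_j$, and therefore $\lambda_jc_j\ge\sigma\lambda_j^2/(\beta H^2)$. The claim follows from $\sum_i\lambda_ic_i\le Q(W)\le L(0)$. ■

**Theorem 2 (Sparsity of the perturbed minimizer)** *Fix $X$, $L$ and $\lambda$, and draw the penalties from Eq. (3). Let $\hat S$ be the set of features used by at least one minimizer of $Q$. Then*

*(i) $\mathbb E|\hat S|\le e\,m\,(1+2(p-1)/\sigma)$, if $2\le p<\infty$;*

*(ii) $\mathbb E|\hat S|\le e\,m^{q/2}(1+q(2/\sigma)^{q-1})$, if $1<p<2$;*

*(iii) $\mathbb E|\hat S|\le e\,(2n)^{4\sigma}\beta H^2L(0)/(\sigma\lambda^2)$, if $1\le p\le\infty$, $L$ is $\beta$-smooth and $\sigma\le1/4$.*

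**Proof** An exponential variable satisfies $\Pr[\omega\ge x+1]\ge e^{-1}\Pr[\omega\ge x]$ for every real $x$. Since $t_j$ is independent of $\lambda_j$,

$$\Pr[j\in\hat S]\le\Pr[\lambda_j\le t_j]\le e\Pr[e^\sigma\lambda_j\le t_j]\le e\Pr[(1+\sigma)\lambda_j\le t_j].$$

Sum over $j$ and apply Lemma 1. For (iii) we also use Jensen's inequality, which gives

$$\mathbb E\,e^{2\sigma\max_j\omega_j}\le\Big(\sum_j\mathbb E\,e^{\omega_j/2}\Big)^{4\sigma}=(2n)^{4\sigma}.\qquad■$$

## 3. Perturbed $\ell_1/\ell_\infty$ regularization

Part (i) of Theorem 2 rests on the curvature of the norm, which disappears as $p\to\infty$. For $\ell_\infty$ we use a different property. A score that aggregates any number of tasks can be recovered from a vote among single-task scores.

**Lemma 3 (Scores as votes)** *Let $1\le q\le2$ and $\Theta\in\mathbb R^{m\times k}$. There is a random vector $u\in\mathbb R^m$ such that, for every $h$, the variable $u\cdot h$ is distributed as $\|\Theta^\top h\|_q$ times a standard Cauchy variable.*

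**Proof** Let $\xi\in\mathbb R^k$ have independent entries with characteristic function $e^{-|t|^q}$. Let $A>0$ be an independent stable variable with $\mathbb Ee^{-sA}=e^{-s^{1/q}}$, where $A=1$ if $q=1$. For $u=A^{1/q}\Theta\xi$,

$$\mathbb E\,e^{it\,u\cdot h}=\mathbb E\,e^{-A|t|^q\|\Theta^\top h\|_q^q}=e^{-|t|\,\|\Theta^\top h\|_q}.\qquad■$$

Call $\Theta$ *feasible* if $\|\Theta^\top h_j\|_q\le\lambda_j$ for all $j$, and call feature $j$ *tight* if equality holds. By Eq. (2), every feature used by a minimizer is tight for its feasible matrix $\Theta$.

**Theorem 4 (Uniform sparsity)** *Fix $X$ and $0<\delta\le1/2$, and draw the $\omega_j$ of Eq. (3). With probability at least $1-\delta$, the following holds for all $2\le p\le\infty$, all $k$ and all $\lambda>0$: every feasible $\Theta$ has at most*

$$C\,m\,\sigma^{-2}\log(n/\delta)$$

*tight features. On this event, the same bound holds for $|S(W)|$ for every loss and every minimizer $W$.*

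**Proof** Scaling $\Theta$, we may take $\lambda=1$. Put $z_j=e^{\sigma\omega_j}h_j$, so that feasibility reads $\|\Theta^\top z_j\|_q\le1$. Let $T$ be the least odd integer with $T\ge55/\sigma^2$. For $U=(u_1,\dots,u_T)\in(\mathbb R^m)^T$, let $f_U(z)$ be the median of $|u_1\cdot z|,\dots,|u_T\cdot z|$.

We first show that, with probability at least $1-\delta$, every $U$ satisfies

$$|\{j:f_U(z_j)>1\}|\le20\,|\{j:f_U(z_j)>e^\sigma\}|+D,\tag{7}$$

for a number $D\le CmT\log(n/\delta)$.

Let $J=\lceil\log(2n/\delta)\rceil$. Except with probability $\delta/2$, all $\omega_j$ are at most $J$. Let $\ell_j(U)$ be the least $\ell\in\{0,\dots,J\}$ with $e^{\sigma\ell}f_U(h_j)>1$, or $\infty$ if there is none. When $\omega_j\le J$,

$$f_U(z_j)>1\ \Rightarrow\ \omega_j>\ell_j(U)-1,\qquad\qquad\omega_j\ge\ell_j(U)+1\ \Rightarrow\ f_U(z_j)>e^\sigma .$$

The vector $\ell(U)$ does not depend on $\omega$. It is determined by the membership of each $u_t$ in $M=2n(J+1)$ fixed half-spaces of $\mathbb R^m$. By Sauer's lemma it takes at most $(M+1)^{mT}$ values.

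Fix one such value $\ell$, and let $A_j=\mathbf 1\{\omega_j>\ell_j-1\}$ and $B_j=\mathbf 1\{\omega_j\ge\ell_j+1\}$. Then $B_j\le A_j$ and $\Pr[B_j=1]\ge e^{-2}\Pr[A_j=1]$. Since $e^{1/10}(1-e^{-2}+e^{-4})<1$, we have $\mathbb E\,e^{(A_j-20B_j)/10}\le1$. By independence,

$$\Pr\Big[\sum_j(A_j-20B_j)>D\Big]\le e^{-D/10}.$$

A union bound with $D=10\big(mT\log(M+1)+\log(2/\delta)\big)$ proves Eq. (7).

Now fix $\omega$ for which Eq. (7) holds, and let $\Theta$ be feasible. Draw $u_1,\dots,u_T$ independently from Lemma 3. Then $f_U(z_j)$ is distributed as $\|\Theta^\top z_j\|_q\,e^\eta$, where $\eta$ is the median of $T$ independent variables with density $1/(\pi\cosh s)$. Let $\Psi(s)=\Pr[\eta>s]$ and $s_j=-\log\|\Theta^\top z_j\|_q\in[0,\infty]$. Averaging Eq. (7) over $U$ gives

$$\sum_j\big(\Psi(s_j)-20\,\Psi(s_j+\sigma)\big)\le D.\tag{8}$$

The density $1/(\pi\cosh s)$ is log-concave, and hence so are its distribution function $F$ and $1-F$. The density of $\eta$ is proportional to $(F(1-F))^{(T-1)/2}F'$, so it is log-concave, and so is $\Psi$. For finite $s\ge0$ it follows that

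$$\frac{\Psi(s+\sigma)}{\Psi(s)}\le\frac{\Psi(\sigma)}{\Psi(0)}=2\Psi(\sigma).$$

Moreover $1-F(\sigma)\le\frac12-\frac\sigma5$, so Hoeffding's inequality gives $\Psi(\sigma)\le e^{-2T\sigma^2/25}\le1/80$. Each summand in Eq. (8) is therefore at least $\Psi(s_j)/2\ge0$. A tight feature has $s_j=0$ and contributes at least $1/4$. Hence at most $4D$ features are tight. ■

## 4. Backward pruning with fixed predictions

We now turn to Eq. (4). By solving a sequence of problems on shrinking feature sets, we can avoid all logarithmic factors. We give two procedures, based on the ideas of Sec. 3 and Sec. 2 respectively.

**Pruning by random surcharges** The first procedure raises the penalty of a random half of the features. The next lemma shows that few of the surcharged features remain in use.

**Lemma 5 (Surcharge bound)** *Let $2\le p\le\infty$ and $0<\sigma\le1$. Give each of $N$ features the penalty $1$ or $1+\sigma$, independently and with equal probability. Then the maximum, over feasible $\Theta$, of the number of tight features has expectation at most $N/2+C_0\sqrt{mN}/\sigma$, where $C_0$ is an absolute constant.*

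**Proof** Let $\xi_j=1$ if feature $j$ is surcharged and $\xi_j=-1$ otherwise. Put $\Phi(t)=\frac2\pi\arctan t$. For any $\Theta$, Lemma 3 gives

$$v_j(\Theta):=\Phi(\|\Theta^\top h_j\|_q)=\Pr[u\cdot h_j>1]+\Pr[-u\cdot h_j>1].$$

The sets $\{j:u\cdot h_j>1\}$, for $u\in\mathbb R^m$, form a class of VC dimension at most $m$. The Rademacher bound for VC classes (Vershynin, 2018, Sec. 8.3) extends to convex hulls, so

$$\mathbb E\sup_\Theta\sum_j\xi_jv_j(\Theta)\le C\sqrt{mN}.$$

Let $\psi$ be $0$ up to $\Phi(1)$, be $1$ from $\Phi(1+\sigma)$ on, and be linear in between. It is $(8/\sigma)$-Lipschitz. The contraction principle (Ledoux and Talagrand, 1991) gives

$$\mathbb E\sup_\Theta\sum_j\xi_j\,\psi(v_j(\Theta))\le8C\sqrt{mN}/\sigma .$$

If $\Theta$ is feasible, the summands with $\xi_j=-1$ vanish, the others are nonnegative, and each tight surcharged feature contributes $1$. The expected number of features without a surcharge is $N/2$. ■

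```
INPUT: features X; model W; accuracy ε
SET Y = XW
WHILE N = |S(W)| > (128 C0/ε)² m
    SET σ = 4 C0 √(m/N)
    // Surcharge a random half of the current features
    DRAW λ_j uniformly from {1, 1+σ} for each j in S(W)
    SOLVE W' = argmin Σ_j λ_j ‖w'_j‖_p  s.t.  XW' = Y, S(W') ⊆ S(W)
    IF |S(W')| ≤ 7N/8 THEN SET W = W'
RETURN W
```

Figure 1: Pruning by random surcharges, for $2\le p\le\infty$.

**Pruning one feature at a time** The second procedure deletes a feature with small weight and small leverage, and spreads its row over the other features. It applies to any sufficiently smooth norm.

**Lemma 6 (Elimination bound)** *Let $g$ be a norm on $\mathbb R^k$, let $1<s\le2$, and suppose that*

$$g(u+v)+g(u-v)\le2g(u)+D\,\frac{g(v)^s}{g(u)^{s-1}}\qquad\text{for all }u\ne0\text{ and all }v.\tag{9}$$

*Put $G(W)=\sum_jg(w_j)$. For every $W$ and every integer $N\ge4m$, there is a $W'$ with $XW'=XW$, $|S(W')|\le N$ and*

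$$G(W')\le\exp\!\Big(\frac{D(2m)^{s/2}N^{1-s}}{s-1}\Big)\,G(W).$$

**Proof** Replace $W$ by a minimizer of $G$ among the matrices with the same predictions and with support in $S(W)$. Suppose that it uses $\nu>N$ features. Write $c_i=g(w_i)$ and $G=\sum_ic_i$, and take leverages with weights $\gamma_i=c_i$. By averaging, some $j\in S(W)$ has $\tau_j/m+c_j/G\le2/\nu$. For this feature, $\tau_j\le1/2$ and $\tau_jc_j\le mG/\nu^2$.

With $a_i$ from Eq. (5), let $V$ have $j$th row $-w_j$, rows $a_iw_j$ for $i\in S(W)\setminus\{j\}$, and zeros elsewhere. Then $XV=0$, and $W+V$ does not use feature $j$. Optimality gives $G(W-V)\ge G$, so

$$G(W+V)-G\le G(W+V)+G(W-V)-2G.$$

Row $j$ contributes zero to the right side. By Eq. (9), Hölder's inequality and Eq. (5), the other rows contribute at most

$$D\sum_{i\ne j}c_i\Big(\frac{|a_i|c_j}{c_i}\Big)^s\le D\,G^{1-s/2}\Big(\frac{c_j\tau_j}{1-\tau_j}\Big)^{s/2}\le D\,G\,\Big(\frac{2m}{\nu^2}\Big)^{s/2}.$$

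Repeat until at most $N$ features remain. Each value of $\nu$ occurs at most once, and $\sum_{\nu>N}\nu^{-s}\le N^{1-s}/(s-1)$. ■

For $p<2$, the right dependence on $k$ and $\varepsilon$ comes from first smoothing the norm. The following lemma is proved in Appendix A.

**Lemma 7 (Smoothing)** *For $1<p<2$ and $0<\eta\le1$, there is a norm $g$ on $\mathbb R^k$ with $\|w\|_p\le g(w)\le(1+\eta)\|w\|_p$ that satisfies Eq. (9) with $s=2$ and $D=C_p(k/\eta)^{2/p-1}$.*

**Theorem 8 (Upper bounds)** *For all $m$, $k$ and $0<\varepsilon\le1/2$, the number $N_p(m,k,\varepsilon)$ is at most*

*(i) $mk$, for $1\le p\le\infty$;*

*(ii) $Cm/\varepsilon^2$, for $2\le p\le\infty$;*

*(iii) $\lceil4(p-1)m/\varepsilon\rceil$, for $2\le p<\infty$;*

*(iv) $C_p\min\{m\,k^{2/p-1}\varepsilon^{-2/p},\ m^{q/2}\varepsilon^{1-q}\}$, for $1<p<2$.*

*The algorithm of Fig. 1 attains (ii) after an expected $O(\log n)$ convex programs.*

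**Proof** (i) Minimize $\sum_jt_j\|w_j\|_p$ over $t\ge0$ subject to $\sum_jt_jh_jw_j^\top=XW$. This linear program has $mk$ equations, so a basic optimal solution has at most $mk$ nonzero entries.

(ii) The program in Fig. 1 has affine constraints, so it has a Lagrange multiplier $\Theta$ satisfying Eq. (2) on the current features. Lemma 5 gives $\mathbb E|S(W')|\le3N/4$. By Markov's inequality, each attempt is accepted with probability at least $1/7$, and there are $O(\log n)$ accepted steps.

An accepted step has $R(W')\le\sum_j\lambda_j\|w'_j\|_p\le(1+\sigma)R(W)$. The accepted values of $\sigma$ grow by a factor of at least $\sqrt{8/7}$ from one step to the next, and the last is at most $\varepsilon/32$. Their sum is thus at most $\varepsilon/2$, and $e^{\varepsilon/2}\le1+\varepsilon$.

(iii) For $p\ge2$ we have $\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2$ (Ball et al., 1994). By concavity of the square root, Eq. (9) holds with $s=2$ and $D=p-1$. The factor in Lemma 6 is then at most $e^{\varepsilon/2}$.

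(iv) For the first bound, take $g$ from Lemma 7 with $\eta=\varepsilon/3$, and apply Lemma 6 with $N=\lceil\max\{4,12D/\varepsilon\}\,m\rceil$. This gives

$$R(W')\le G(W')\le e^{\varepsilon/6}(1+\varepsilon/3)R(W)\le(1+\varepsilon)R(W).$$

For the second bound, use Clarkson's inequality $\|u+v\|_p^p+\|u-v\|_p^p\le2\|u\|_p^p+2\|v\|_p^p$. It gives Eq. (9) for the $\ell_p$ norm with $s=p$ and $D=2$, and we apply Lemma 6 again. ■

## 5. Lower bounds

We next show that Theorem 8 cannot be improved. The constructions use two families of vectors, obtained in Appendix B by standard probabilistic arguments. We write $\operatorname{avg}$ for the mean of the coordinates of a vector, and apply absolute values and scalar functions coordinatewise.

**Lemma 9** *(i) For every $b\ge1$, there are $v_1,\dots,v_b\in\{\pm1\}^{100b}$ with $\operatorname{avg}|\sum_ia_iv_i|\ge\frac12\|a\|_2$ for all $a\in\mathbb R^b$.*

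*(ii) For all $k,d\ge1$ and $2\le q<\infty$, there are Euclidean unit vectors $z_1,\dots,z_k\in\mathbb R^d$ with*

$$\rho:=\max_i\sum_{r\ne i}|z_r\cdot z_i|^q\le4k(q/d)^{q/2}.$$

**Theorem 10 (Lower bounds)** *Let $0<\varepsilon\le1/2$ and $\kappa=\kappa_p(k,\varepsilon)$. The number $N_p(m,k,\varepsilon)$ is at least*

*(i) $c\,m\min\{\kappa,m\}$, for $2\le p\le\infty$;*

*(ii) $c_p\,m\kappa$, for $1\le p<2$ and $k\le m$;*

*(iii) $c_p\min\{m\,k^{2/p-1},\ m^{q/2}\}$, for $1<p<2$ and all $k$.*

**Proof** Padding with zeros shows that $N_p$ is nondecreasing in $m$ and $k$. Taking $X=I$ shows that $N_p\ge m$.

(i) Let $b=\lfloor\min\{\kappa,m\}/10^4\rfloor$. If $b=0$, the bound $N_p\ge m$ suffices. Otherwise let $A=m-b$, and use $100b\le k$ tasks. There are $n=Ab$ features, indexed by pairs $(a,i)$, with

$$h_{ai}=(e_i;\,e_a)\in\mathbb R^b\times\mathbb R^A,\qquad w_{ai}=v_i,$$

where the $v_i$ come from Lemma 9(i). Normalize the $\ell_p$ norm so that sign vectors have norm $1$. Then $R(W)=n$.

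Suppose that $W'$ satisfies Eq. (4) and uses at most $n/2$ features. Write $w'_{ai}=c_{ai}\,v_i\circ(\mathbf 1+y_{ai})$, where $\circ$ is the coordinatewise product, $c_{ai}=\|w'_{ai}\|_p$ and $\|\mathbf 1+y_{ai}\|_p=1$. For unused features take $y_{ai}=0$. We will show that the first $b$ examples force the $y_{ai}$ to be small, while the remaining examples force them to be large.

The first $b$ examples require $\sum_aw'_{ai}=Av_i$. Pairing this equation with $v_i$ and summing over $i$ gives

$$R(W')-n=\sum_{a,i}c_{ai}\operatorname{avg}(-y_{ai}).\tag{10}$$

For $p<\infty$, let $\chi(t)=(|1+t|^p-1)/p-t$. Whenever $\|\mathbf 1+y\|_p=1$, we have $\operatorname{avg}(-y)=\operatorname{avg}\chi(y)$. The function $\chi$ is convex with $\chi(0)=\chi'(0)=0$, and $\chi''(t)\ge(p-1)/e\ge p/6$ for $|t|\le1/p$. Hence $12\chi(t)\ge\min\{pt^2,|t|\}$ for all $t$. For any $0<\theta\le1$, it follows that

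$$12\operatorname{avg}(-y)\ge\theta\operatorname{avg}|y|-\frac{\theta^2}{4p}.\tag{11}$$

This also holds for $p=\infty$, because then $y\le0$ coordinatewise.

The remaining examples require $\sum_iw'_{ai}=\sum_iv_i$ for each $a$, that is, $\sum_ic_{ai}\,v_i\circ y_{ai}=\sum_i(1-c_{ai})v_i$. Let $\mu_a$ be the number of unused features $(a,i)$. Lemma 9(i) gives

$$\sum_ic_{ai}\operatorname{avg}|y_{ai}|\ge\tfrac12\sqrt{\mu_a}\ge\frac{\mu_a}{2\sqrt b}.$$

Combine this with Eqs. (10) and (11), using $\sum_a\mu_a\ge n/2$ and $R(W')\le(1+\varepsilon)n\le2n$. We get

$$12\varepsilon\ge\frac{\theta}{4\sqrt b}-\frac{\theta^2}{2p}.$$

The choice $\theta=\min\{1,p/(4\sqrt b)\}$ yields $\varepsilon\ge\min\{1/(96\sqrt b),\,p/(384b)\}$, which contradicts $b\le\kappa/10^4$. Hence $N_p>n/2\ge mb/4$.

(ii) By monotonicity and the bound $N_p\ge m$, we may assume $k\le m/2$. First let $p>1$, and set

$$d=\min\big\{k,\ \lceil256\,q\,k^{2/q}\varepsilon^{2/p}\rceil\big\},\qquad\alpha=8\varepsilon.$$

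If $d=k$, let $z_1,\dots,z_k$ be orthonormal. Otherwise take them from Lemma 9(ii). In both cases $\alpha^q\rho\le\varepsilon$. Let $A=\lfloor m/(2d)\rfloor$, and use the $n=Ak$ features

$$h_{ai}=(e_i;\ e_a\otimes z_i)\in\mathbb R^k\times\mathbb R^{Ad},\qquad w_{ai}=e_i .$$

Again $R(W)=n$. Given $W'$ with $XW'=XW$, let $M_a=\{i:w'_{ai}=0\}$ and $\mu=\sum_a|M_a|$. Let $\Theta$ be the identity on the first $k$ examples, and let it be $\alpha\sum_{r\in M_a}z_re_r^\top$ on the $a$th block of $d$ examples. Then

$$\Theta^\top h_{ai}=e_i+\alpha\sum_{r\in M_a}(z_r\cdot z_i)\,e_r .$$

Every feature used by $W'$ has score at most $(1+\alpha^q\rho)^{1/q}\le1+\varepsilon$. Therefore

$$n+\alpha\mu=\langle\Theta,XW\rangle=\langle\Theta,XW'\rangle\le(1+\varepsilon)R(W').$$

If $\mu\ge n/2$, then $R(W')\ge(1+4\varepsilon)n/(1+\varepsilon)>(1+\varepsilon)n$. Hence $N_p>n/2\ge mk/(8d)\ge c\,m\kappa/q$.

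For $p=1$, use the same construction with $d=1$, $z_i=1$ and $\alpha=1$. The used features have score $1$, so $R(W')\ge n+\mu$. Eq. (4) then forces $\mu\le n/2$, and $N_1\ge mk/8$.

(iii) First let $k\le(m/(101q))^{q/2}$. Put $d=\lceil100\,q\,k^{2/q}\rceil\le m$, $A=\lfloor m/d\rfloor$ and $\alpha=1$. Repeat the construction of (ii), with the vectors of Lemma 9(ii) and without the first $k$ examples. The used features now have score at most $\rho^{1/q}\le1/5$, while $\langle\Theta,XW\rangle=\mu$. So $R(W')\ge5\mu$, and

$$N_p>n/2\ge mk/(4d)\ge c\,mk^{2/p-1}/q.$$

For larger $k$, use monotonicity when $m\ge101q$, and the bound $N_p\ge m$ otherwise. ■

Theorems 8 and 10 together give the characterization announced in the introduction.

**Corollary 11** *For $k\le m$, $1\le p\le\infty$ and $0<\varepsilon\le1/2$,*

$$N_p(m,k,\varepsilon)=\Theta\big(m\,\kappa_p(k,\varepsilon)\big).$$

*The constants are absolute for $p\ge2$ and depend only on $p$ otherwise. For fixed $\varepsilon$ and fixed $1<p\le\infty$,*

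$$\sup_kN_p(m,k,\varepsilon)=\Theta\big(m^{\max\{1,\,q/2\}}\big).$$

## 6. Consequences for learning sparse models

**Size at termination** A totally corrective booster stops when its current weights are optimal and no candidate scores above its penalty. At that point Eq. (2) holds. On rescaled features, Theorems 2 and 4 therefore bound the size of the final model, whatever the order of induction and pruning. Theorem 4 covers the entire regularization path with a single draw.

The rescaling costs little. With probability at least $1-\delta$, all $\lambda_j$ lie in $[\lambda(n/\delta)^{-\sigma},\lambda]$. For $\sigma=\varepsilon/(2\log(n/\delta))$, a perturbed minimizer then minimizes the original objective within a factor $1+\varepsilon$. With the $\ell_1/\ell_2$ penalty it uses $O(m\varepsilon^{-1}\log(n/\delta))$ features in expectation.

**Bounds free of the sample size** Suppose the features lie in $[-1,1]$, and write $\lambda=m\bar\lambda$. The multiclass logistic loss is $1$-smooth for every $p$, with $L(0)=m\log k$ and $H^2\le m$. For $\sigma=\varepsilon/(4\log(2n))$, Theorem 2(iii) gives

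$$\mathbb E|\hat S|=O\Big(\frac{\log k\,\log(2n)}{\varepsilon\,\bar\lambda^2}\Big).$$

The same bound without the factor $\log k$ holds for binary $\ell_1$-regularized logistic regression.

The perturbation is needed even there. Let all labels be positive, with $n=m\ge3$, $h_j=\mathbf 1-e_j$ and $\bar\lambda=1/4$. The objective is strictly convex and symmetric in the features, and $0$ violates Eq. (2). Its minimizer therefore uses all $m$ features.

**Tightness of the perturbation bounds** Take $X$ and $W$ from Theorem 10, and let $L(Z)=\|Z-XW\|_F^2$. Any $(1+\varepsilon)$-approximate minimizer $W'$ of the unperturbed objective satisfies

$$R(W')\le(1+\varepsilon)R(W)\quad\text{and}\quad L(XW')\le(1+\varepsilon)\lambda R(W).$$

By compactness, once $\lambda$ is small enough, every such $W'$ obeys the lower bound of Theorem 10. Taking $\varepsilon$ small shows that unperturbed minimizers can need $\Omega(mk)$ features when $k\le m$.

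The instance in part (i) has $n\le m^2$. Take $\varepsilon=2\sigma\log(2m^2)$, and suppose this is at most $1/2$. With probability at least $1/2$, every perturbed minimizer then uses

$$\Omega\Big(m\min\Big\{k,\ m,\ \frac p{\sigma\log(2m)},\ \frac1{\sigma^2\log^2(2m)}\Big\}\Big)$$

features. So Theorems 2(i) and 4 together give the right dependence on $m$, $p$ and $\sigma$, up to logarithmic factors.

**Width of networks with weight decay** For ReLU networks, weight decay acts on each hidden layer as an $\ell_1/\ell_2$ penalty (see Shenouda et al., 2024). Theorem 8 thus replaces the known quadratic width bounds by a linear one, at the price of a factor $1+\varepsilon$ that does not grow with depth.

**Corollary 12** *Fix $m$ inputs, $0<\varepsilon\le1$, and a fully connected ReLU network without biases, with any depth and any number of linear outputs. Some network of the same depth has the same outputs on these inputs, at most $\lceil12m/\varepsilon\rceil$ neurons in each hidden layer, and a sum of squared weights larger by a factor of at most $1+\varepsilon$.*

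**Proof** Consider one hidden layer, with incoming weights $a_j$ and outgoing weights $b_j$, and delete the neurons with $a_j=0$. Let $h_j$ be the activation vector of neuron $j$ divided by $\|a_j\|_2$, and let $w_j=\|a_j\|_2b_j$. The squared weights of the two adjacent matrices sum to at least $2R(W)$, with $p=2$.

Apply Theorem 8(iii) with accuracy $\varepsilon/3$. Rescale each surviving neuron so that its incoming and outgoing norms are equal. The two matrices then contribute exactly $2R(W')$, and the input to the next layer is unchanged on the data.

Treat all odd hidden layers in this way, and then all even ones. Within each pass the pairs of matrices are disjoint, so the total grows by at most $(1+\varepsilon/3)^2\le1+\varepsilon$. ■

## 7. Conclusion

In the worst case, the exact minimizer of a mixed-norm objective gains nothing from sharing. For $p\ge2$, a small random rescaling of the features makes its size nearly linear in the number of examples and independent of the number of tasks. For $p<2$, no method can guarantee a near-optimal model of linear size.

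Three questions remain. We do not know whether the factor $\log n$ in Theorem 4 is necessary. For $k>m$, our bounds do not determine the dependence on $\varepsilon$ when $p<2$, or when $p>2$ and $\kappa_p(k,\varepsilon)>m$. Finally, we bound the size of the final model, but not the number of features that a booster induces and discards along the way.

## Appendix A. Smoothing the $\ell_p$ norm

**Proof of Lemma 7** Let $t_0=(\eta/k)^{1/p}$ and $\phi(t)=(t^2+t_0^2)^{p/2}/p$. Then

$$|t|^p/p\le\phi(t)\le(|t|^p+t_0^p)/p\qquad\text{and}\qquad0\le\phi''\le t_0^{p-2}.$$

For $w=(w^{(1)},\dots,w^{(k)})$, define

$$g(w)=\inf_{c>0}\ c\Big(\frac1q+\sum_{r=1}^k\phi(w^{(r)}/c)\Big).$$

This function is even and positively homogeneous. It is convex because it is a partial minimum of a perspective function. Young's inequality gives $c/q+c^{1-p}\|w\|_p^p/p\ge\|w\|_p$, so $g(w)\ge\|w\|_p$. The choice $c=\|w\|_p$ gives $g(w)\le(1+\eta)\|w\|_p$.

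For $u\ne0$, the infimum is attained at some $c$. This $c$ satisfies $c^{1-p}\|u\|_p^p/p\le g(u)\le2\|u\|_p$, and hence $c\ge(2p)^{1-q}g(u)/2$. Using the same $c$ for $u\pm v$, together with the bound on $\phi''$, we obtain

$$g(u+v)+g(u-v)\le2g(u)+t_0^{p-2}\|v\|_2^2/c .$$

Since $\|v\|_2\le\|v\|_p\le g(v)$, Eq. (9) holds with $s=2$ and $D=2(2p)^{q-1}(k/\eta)^{2/p-1}$. ■

## Appendix B. Vectors for the lower bounds

**Proof of Lemma 9** (i) Let $K=100b$, and let $\xi_1,\dots,\xi_K$ be independent and uniform on $\{\pm1\}^b$. Khintchine's inequality gives $\mathbb E|a\cdot\xi_1|\ge1/\sqrt2$ for every unit vector $a$. By symmetrization and contraction,

$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|a\cdot\xi_1|-\frac1K\sum_r|a\cdot\xi_r|\Big)\le2\,\mathbb E\Big\|\frac1K\sum_r\xi_r\Big\|_2\le2\sqrt{b/K}=\frac15 .$$

Since $1/\sqrt2-1/5>1/2$, some outcome has $\frac1K\sum_r|a\cdot\xi_r|\ge\frac12$ for all unit $a$. Let $v_i$ list the $i$th coordinates of $\xi_1,\dots,\xi_K$.

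(ii) Draw $2k$ independent vectors uniformly from $\{\pm d^{-1/2}\}^d$. Khintchine's inequality gives $\mathbb E|z_r\cdot z_i|^q\le(q/d)^{q/2}$ for $r\ne i$. In some outcome, the sums $\sum_{r\ne i}|z_r\cdot z_i|^q$ therefore have average at most $2k(q/d)^{q/2}$ over $i$. At least $k$ of these sums are at most $4k(q/d)^{q/2}$, and we keep $k$ of the corresponding vectors. ■
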